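# Agnostic Selective Classification and Active Learning, One Distribution at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier is pointwise-competitive if every prediction it makes is that of the best hypothesis in the class. Gelbhart and El-Yaniv proved the equivalence of three properties: a fast rejection rate for such classifiers, a polylogarithmic disagreement coefficient, and an exponential speedup for their active learner. Their rates contain an additive term proportional to the optimal risk $R^*$, and are required to hold for all label distributions at once.

We prove an equivalence for each individual distribution, at every rate and with no $R^*$ term. One explicit set of hypotheses, the *contenders*, determines both the least possible rejection mass and the least possible number of label requests of a pointwise-competitive active learner. The upper and lower bounds match up to a factor $O(d\log m)$ in the sample size $m$, where $d$ is the VC dimension. It follows that a Bernstein condition is necessary for the rate $\tilde O(1/m)$.

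We also determine the cost of not knowing the distribution. If some learner rejects mass $Q/t$ at every sample size $t\le m$, or some pointwise-competitive active learner requests $Q$ labels, then one fixed elimination rule rejects mass $\tilde O(dQ^\alpha/m)$ and requests $\tilde O(dQ^\alpha)$ labels, where $\alpha=(5-\sqrt5)/2\approx1.382$. No learner achieves a smaller exponent, even when $d=1$.

**Keywords:** selective classification, pointwise-competitiveness, active learning, disagreement coefficient, Bernstein condition, adaptivity

## 1 Introduction

In **selective classification** a classifier may abstain. It is *pointwise-competitive* if, wherever it does predict, it agrees with every risk minimizer $f^*$ of a class $\mathcal F$. A pointwise-competitive selective (PCS) learner must meet this requirement with high probability under every distribution, and is judged by the probability mass that it rejects. Such a learner also gives a querying rule for stream-based **active learning**: request a label when the current classifier abstains.

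The realizable case is well understood. El-Yaniv and Wiener analyzed it and related it to active learning [5, 6], and sharper bounds followed [10, 15, 23]. For noisy labels, Wiener and El-Yaniv [22] introduced the LESS strategy. They bounded its rejection mass using Hanneke's **disagreement coefficient** $\theta$ [8] and a Bernstein condition [1], obtaining at best the rate $\tilde O(m^{-1/2})$.

The closest work to ours is that of Gelbhart and El-Yaniv [7], who dropped the Bernstein condition. They fix the marginal and $f^*$, and let the label distribution vary. They show that $\theta_{f^*}$ is polylogarithmic if and only if some PCS learner always rejects mass $\tilde O(R^*+1/m)$, and if and only if their algorithm Active-ILESS always requests $\tilde O(R^*m+1)$ labels. For a fixed noisy distribution, the first bound does not tend to zero and the second is linear in $m$. Their theorem therefore does not say on which noisy distributions the rejection mass can decay quickly, or what the best rate is otherwise.

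Our first contribution answers these questions. Call $f$ an $r$-**contender** if no convex combination of hypotheses beats it with a signal-to-noise ratio above $r$ (Definition 2.2). Let $\Delta K(r)$ be the mass of the points on which the $r$-contenders disagree. For every distribution and every $m$, with $\Lambda=O(d\log m+\log(1/\delta))$:

| | Every learner, in expectation | Some learner, with probability $1-\delta$ |
|---|---|---|
| Rejection mass | $\ge\frac12\Delta K\big(\frac1{48m}\big)$ | $\le\Delta K\big(\frac{8\Lambda}m\big)$ |
| Label requests | $\ge\frac12\sum_{t\le m}\Delta K\big(\frac1{48t}\big)$ | $\le2\sum_{t\le m}\Delta K\big(\frac{256\Lambda}t\big)+\ln\frac2\delta$ |

The second row concerns all active learners that query by a pointwise-competitive rule. The equivalence of [7] follows from these bounds. So does a converse to the usual low-noise analysis: the rate $\tilde O(1/m)$ is attainable exactly when $\theta_{f^*}$ is polylogarithmic and the Bernstein condition with exponent one holds up to logarithms.

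The learners in the last column are valid under every distribution, but they are tuned to the one on which they are evaluated. Our second and main contribution is the exact cost of removing this tuning. A rule that only compares pairs of hypotheses turns any attainable rate $Q/m$ into $\tilde O(Q^\alpha/m)$, and any attainable label count $Q$ into $\tilde O(Q^\alpha)$, where
$$\alpha=\frac{5-\sqrt5}{2}$$
(Theorem 10). No learner has a smaller exponent (Theorem 13). We also find the optimal adaptive exponent for every polynomial rate $m^{-a}$ with $0<a<1$.

Several ingredients have precedents. That a Bernstein condition and a small $\theta$ *suffice* for exponential savings in active learning is due to Hanneke [9] and Koltchinskii [19]. Refined upper bounds appear in [14], and worst-case lower bounds over noise classes in [13]. Pairwise comparisons normalized by disagreement appear in [2, 3], and underlie the instance-dependent pool-based bounds of [17]. Confidence sets for the best of finitely many models are studied from a local minimax viewpoint in [18]. Our lower bounds use the two-point Hellinger method, as in [4], and moment matching, as in [16, 20]. To our knowledge, the characterization by contenders and the exponents of adaptation are new.

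## 2 Definitions

Let $\mathcal F$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension $1\le d<\infty$. We take singletons to be measurable and make the usual measurability assumptions, which hold for countable $\mathcal F$. For $G\subseteq\mathcal F$, the set $\operatorname{conv}G$ consists of the finite convex combinations of members of $G$, which we call *mixtures*. For a distribution $P$ on $\mathcal X\times\{\pm1\}$ and mixtures $u,u'$, put
$$\ell_u(x,y)=\frac{1-yu(x)}2,\qquad R(u)=\mathbb E\,\ell_u,\qquad \rho(u,u')=\mathbb E(\ell_u-\ell_{u'})^2 .$$
On $\mathcal F$ these are the zero-one loss, the risk and the probability of disagreement. A hat denotes the corresponding empirical quantity.

Let $R^*=\inf_{\mathcal F}R$, and define
$$\mathcal V(r)=\{f\in\mathcal F:R(f)\le R^*+r\},\qquad B(f,r)=\{f'\in\mathcal F:\rho(f,f')\le r\}.$$
The set $DIS(G)$ contains the points on which two members of $G$ differ, and $\Delta G$ is its probability. The disagreement coefficients are $\theta_f(r_0)=\sup_{r\ge r_0}\Delta B(f,r)/r$ and $\theta=\sup_f\theta_f$.

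As in [7], the distribution on which performance is measured is assumed to have a risk minimizer $f^*$, which need not be unique. A label $y$ is *competitive* at $x$ if every risk minimizer gives $x$ the label $y$. For a distribution with no minimizer, we require instead that $\inf\{R(f):f(x)=y\}=R^*$.

**Definition 2.1 (Learners).** A *PCS learner* with confidence parameter $\delta$ maps an i.i.d. sample to a selective classifier, possibly using randomness. Under every distribution, with probability at least $1-\delta$, all predictions of this classifier are competitive. Its rejection mass is denoted by $1-\Phi$.

A *pointwise-competitive active learner* processes $m$ i.i.d. examples in order. Before seeing $x_t$ it chooses a selective classifier, and it requests $y_t$ whenever this classifier abstains on $x_t$. Under every distribution, with probability at least $1-\delta$, all $m$ classifiers make only competitive predictions.

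Active-ILESS is a learner of the second kind.

**Definition 2.2 (Contenders).** The *advantage* of a mixture $u$ over $f\in\mathcal F$ is
$$A(u,f)=\max_{0\le\tau\le1}\big\{2\tau(R(f)-R(u))-\tau^2\rho(f,u)\big\}.$$
For $r>0$, the *contenders* and the *pairwise contenders* are
$$K(r)=\{f\in\mathcal F:A(u,f)\le r\text{ for all }u\in\operatorname{conv}\mathcal F\},$$
$$K_1(r)=\{f\in\mathcal F:A(f',f)\le r\text{ for all }f'\in\mathcal F\}.$$
The *contender coefficient* is $\vartheta(r_0)=\sup_{r\ge r_0}\Delta K(r)/r$.

Write $J(\psi)=\mathbb E(2\psi-\psi^2)=1-\mathbb E(1-\psi)^2$, so that $A(u,f)=\max_\tau J(\tau(\ell_f-\ell_u))$. Thus $0\le A\le1$, and $K(r)=\mathcal F$ for $r\ge1$. If $e=R(f)-R(u)>0$, the choice $\tau=\min\{1,e/\rho(f,u)\}$ gives
$$A(u,f)\ge\min\{e,\ e^2/\rho(f,u)\}.\tag{1}$$
When $u\in\mathcal F$ we have $e\le\rho(f,u)$, and so $A(u,f)=e^2/\rho(f,u)$. Hence
$$f\in K_1(r)\iff R(f)-R(f')\le\sqrt{r\rho(f,f')}\quad\text{for all }f'\in\mathcal F.\tag{2}$$

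**Lemma 1.** *For every $r>0$,*
$$B(f^*,r/2)\subseteq\mathcal V(r/2)\subseteq K(r)\subseteq K_1(r)\subseteq B(f^*,4R^*+r).$$
*If $R^*=0$, then $K(r)=B(f^*,r)$ and $\vartheta=\theta_{f^*}$.*

**Proof.** The first and third inclusions are immediate. The second follows from $A(u,f)\le2(R(f)-R^*)$, which needs no minimizer. For the fourth, $\rho(f,f^*)\le R(f)+R^*$ gives
$$A(f^*,f)\ge2(R(f)-R^*)-\rho(f,f^*)\ge\rho(f,f^*)-4R^*.$$
Finally, $\psi=\tau(\ell_f-\ell_u)$ satisfies $2\psi-\psi^2\le\ell_f$ pointwise. So $A(u,f)\le R(f)$, which equals $\rho(f,f^*)$ when $R^*=0$. ∎

## 3 Perturbation and Convergence Bounds

The contenders are exactly the hypotheses that a small reweighting of $P$ makes nearly optimal. For $w\in L_2(P)$, let $R_w(f)=\mathbb E[(1-w)\ell_f]$.

**Lemma 2.**

*(a) If $R_w(f)\le\inf_{\mathcal F}R_w+\eta$, then $f\in K(\mathbb Ew^2+2\eta)$. The same holds, with $\mathbb Ev^2$ in place of $\mathbb Ew^2$, if $R_w$ is replaced by a penalized risk*
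$$f\mapsto R(f)+\mathbb E\big[v(X)\mathbf 1\{f(X)\ne f_0(X)\}\big],\qquad f_0\in\mathcal F.$$

*(b) For every $f\in\mathcal F$ and nonempty $G\subseteq\mathcal F$, there are $\beta\ge0$ and $w$ with $|w|\le1$ such that*
$$R_w(f)\le\inf_GR_w+\beta,\qquad \mathbb Ew=\mathbb Ew^2+\beta,\qquad \mathbb Ew^2+2\beta=\sup_{u\in\operatorname{conv}G}A(u,f).$$

**Proof.** (a) Let $\psi=\tau(\ell_f-\ell_u)$. By linearity, $\mathbb E(1-w)\psi\le\eta$. Therefore
$$J(\psi)\le2\eta+\mathbb E(2w\psi-\psi^2)\le2\eta+\mathbb Ew^2.$$
For $w(x,y)=-v(x)yf_0(x)$, the penalized risk and $R_w$ differ by a constant, which gives the second claim.

(b) Let $\mathcal C$ be the closed convex hull in $L_2(P)$ of $0$ and the functions $\ell_f-\ell_{f'}$ with $f'\in G$. Let $w$ be the projection of the constant $1$ onto $\mathcal C$. Then $|w|\le1$, and $w$ maximizes $J$ on $\mathcal C$, so $J(w)=\sup_{u\in\operatorname{conv}G}A(u,f)$.

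Put $\beta=\mathbb E(1-w)w$. The projection inequality gives $\mathbb E(1-w)\psi\le\beta$ for all $\psi\in\mathcal C$. Taking $\psi=0$ shows that $\beta\ge0$, and taking $\psi=\ell_f-\ell_{f'}$ gives the first claim. The two identities follow from the definitions of $\beta$ and $J$. ∎

The next lemma says that a hypothesis that can be beaten can be beaten using contenders alone. An active learner therefore loses nothing by discarding eliminated hypotheses.

**Lemma 3.**

*(a) If $f\notin K(r)$, then $\sup_{u\in\operatorname{conv}K(r)}A(u,f)\ge r$.*

*(b) If $f\notin K_1(r)$, then some $f'\in K_1(r)$ has $A(f',f)>r$.*

**Proof.** (a) Suppose the supremum is below $r$. Lemma 2(b) with $G=K(r)$ gives $w$ and $\beta$ with $\mathbb Ew^2+2\beta<r$. By Lemma 2(a), every hypothesis sufficiently close to minimizing $R_w$ over $\mathcal F$ lies in $K(r)$. Hence $\inf_GR_w=\inf_{\mathcal F}R_w$. Lemma 2(a) with $\eta=\beta$ now gives $f\in K(r)$, a contradiction.

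(b) Write $f'\succ f$ if $R(f)-R(f')>\sqrt{r\rho(f,f')}$, which is equivalent to $A(f',f)>r$. This relation is transitive because $\sqrt\rho$ satisfies the triangle inequality. Since $\rho(f,f')\ge R(f)-R(f')$, each step lowers the risk by more than $r$. A chain starting at $f$ must therefore stop, and it stops in $K_1(r)$. ∎

For a sample size $m$ and $0<\delta<1$, put
$$M=\mathrm e(d+1)(2\mathrm em)^d,\qquad \Lambda=C_0\big(d\ln(2m)+\ln(1/\delta)\big).$$
Here $C_0$ is a sufficiently large absolute constant; in particular, $\Lambda\ge3$. The following lemma is proved in the Appendix.

**Lemma 4.** *Fix $n\le m$ and a set $U$ of at most $M$ mixtures. With probability at least $1-\delta/(2m)$ over $n$ examples, all $f\in\mathcal F$ and $u\in\mathcal F\cup U$ satisfy*
$$\tfrac12A(u,f)-\Lambda/n\ \le\ \hat A(u,f)\ \le\ 2A(u,f)+\Lambda/n.$$

## 4 CESS

Our selective strategy discards a hypothesis when some challenger has a significant empirical advantage over it. Every hypothesis serves as a challenger, and an optional list supplies mixtures as further challengers.

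> **Strategy 1: Challenger Elimination Selective Strategy (CESS)**
>
> **Input:** $m$ labeled examples, $\delta$, $\mathcal F$, and a list $U$ of at most $M$ mixtures, fixed in advance and possibly empty.
>
> 1. Set $G=\{f\in\mathcal F:\hat A(u,f)\le2\Lambda/m\text{ for all }u\in\mathcal F\cup U\}$.
> 2. Abstain on $DIS(G)$. Elsewhere, predict the common label of $G$.

The set $G$ is nonempty because it contains the empirical risk minimizers. We first show that a short list can stand in for all mixtures.

**Lemma 5.** *For every $P$ and $\epsilon\ge3/m$, there is a list $U(\epsilon)\subseteq\operatorname{conv}K(8\epsilon)$ of size at most $M$ such that each $f\notin K(8\epsilon)$ has $A(u,f)>6\epsilon$ for some $u\in U(\epsilon)$.*

**Proof.** Haussler's theorem [12] states that a subset of $\mathcal F$ whose pairwise $\rho$-distances exceed $\eta\in(0,1]$ has at most $\mathrm e(d+1)(2\mathrm e/\eta)^d$ members. Take a maximal such subset of $\mathcal F\setminus K(8\epsilon)$ with $\eta=1/m$. For each member $f_0$, use Lemma 3(a) to choose $u\in\operatorname{conv}K(8\epsilon)$ with $A(u,f_0)>7\epsilon$.

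Every $f\notin K(8\epsilon)$ is within $1/m$ of some $f_0$. Replacing $f_0$ by $f$ changes each of $R(\cdot)$ and $\rho(\cdot,u)$ by at most $1/m$. It therefore changes the advantage by at most $3/m\le\epsilon$. ∎

**Theorem 6.** *For every list, CESS is a PCS learner, and with probability at least $1-\delta$,*
$$1-\Phi\le\Delta K_1(8\Lambda/m).$$
*For every $P$ there is a list such that, under $P$, with probability at least $1-\delta$,*
$$1-\Phi\le\Delta K(8\Lambda/m).$$

**Proof.** Put $\epsilon=\Lambda/m$ and assume the event of Lemma 4. Its upper bound gives $G\supseteq K(\epsilon/2)\supseteq\mathcal V(\epsilon/4)$, so all predictions are competitive. Its lower bound gives $A(u,f)\le6\epsilon$ for all $f\in G$ and $u\in\mathcal F\cup U$. Thus $G\subseteq K_1(8\epsilon)$. If $U=U(\epsilon)$, Lemma 5 gives $G\subseteq K(8\epsilon)$. ∎

A list built for the wrong distribution thus affects neither validity nor the first bound.

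## 5 From Selective Classification to the Contender Coefficient

We now show that every learner must often abstain where contenders disagree, even if it was designed for $P$.

**Theorem 7.** *Let $\delta\le1/8$. For every $P$, every PCS learner that uses at most $m$ examples satisfies*
$$\mathbb E[1-\Phi]\ge\tfrac12\,\Delta K\Big(\frac1{48m}\Big).$$
*Every pointwise-competitive active learner requests, in expectation, at least $\frac12\sum_{t=1}^m\Delta K\big(\frac1{48t}\big)$ labels.*

**Proof.** Let $r=1/(48m)$ and fix $x\in DIS(K(r))$. Some $f\in K(r)$ has $f(x)\ne f^*(x)$. Lemma 2(b) with $G=\mathcal F$ gives $w$ and $\beta$ with $\beta\le r/2$ and $\mathbb Ew^2\le\mathbb Ew\le r$. Let $D$ be the point mass at $(x,f(x))$, and define the distribution
$$P'=\frac{(1-w)P+rD}{Z},\qquad Z=1-\mathbb Ew+r\in[1,1+r].$$
Write $R'$ for the risk under $P'$. Every $f'\in\mathcal F$ with $f'(x)=f^*(x)$ satisfies
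$$Z\big(R'(f')-R'(f)\big)=R_w(f')-R_w(f)+r\ge r/2.$$
So the label $f^*(x)$ is not competitive at $x$ under $P'$.

On $[-1,1]$ we have $\sqrt{1-w}\ge1-w/2-w^2/2$. The Hellinger affinity of $P$ and $P'$ is therefore at least
$$\frac{\mathbb E\sqrt{1-w}}{\sqrt Z}\ge(1-r)(1-r/2)\ge1-\tfrac32r.$$
Affinities multiply over products. Hence the total variation distance between $P^m$ and $(P')^m$ is at most
$$\sqrt{1-(1-3r/2)^{2m}}\le\sqrt{3mr}=\tfrac14.$$

Under $P$, the learner thus predicts $f^*(x)$ at $x$ with probability at most $\delta+1/4$. It predicts the opposite label with probability at most $\delta$. So it abstains at $x$ with probability at least $1/2$, and integrating over $x$ proves the first claim.

In round $t$, an active learner's classifier is the output of a PCS learner on fewer than $t$ examples, and it is independent of $x_t$. Summing the first claim over the rounds proves the second. ∎

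## 6 Active-CESS

The active version repeats the elimination step over epochs of growing length.

> **Strategy 2: Active-CESS**
>
> **Input:** a stream of $m$ unlabeled examples, $\delta$, $\mathcal F$, and lists $U_0,U_1,\dots$ of at most $M$ mixtures each, fixed in advance and possibly empty.
>
> Set $G_0=\mathcal F$ and $\epsilon_k=\Lambda/16^k$. For $k=0,1,\dots$, until the stream ends:
>
> 1. Read the next $16^k$ examples. Request the labels of those in $DIS(G_k)$, and predict the common label of $G_k$ elsewhere.
> 2. Computing $\hat A$ on these examples, set
> $$G_{k+1}=\{f\in G_k:\hat A(u,f)\le2\epsilon_k\text{ for all }u\in G_k\cup(U_k\cap\operatorname{conv}G_k)\}.$$
>
> **Output:** any member of the set $G_k$ used in round $m$.

Step 2 needs only the requested labels, since $\ell_f-\ell_u$ vanishes outside $DIS(G_k)$. It always retains an empirical risk minimizer over $G_k$.

**Theorem 8.** *For all lists, Active-CESS is a pointwise-competitive active learner. With empty lists, with probability at least $1-\delta$, it requests at most*
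$$2\sum_{t=1}^m\Delta K_1(256\Lambda/t)+\ln(2/\delta)$$
*labels, and its output has excess risk $O(\sqrt{R^*\Lambda/m}+\Lambda/m)$. For every $P$ there are lists for which the same holds under $P$ with $K$ in place of $K_1$.*

**Proof.** Apply Lemma 4 to the fully labeled sample of each completed epoch. All these events hold with probability at least $1-\delta/2$, and we assume that they do. No member of $K(\epsilon_k/2)=K(8\epsilon_{k+1})$ is removed in epoch $k$. By induction, $G_k\supseteq K(8\epsilon_k)\supseteq\mathcal V(4\epsilon_k)$ for all $k$, so all predictions are competitive.

Suppose that $U_k=U(\epsilon_k)$. Then $U_k\subseteq\operatorname{conv}G_k$, and Lemmas 4 and 5 give $G_{k+1}\subseteq K(8\epsilon_k)$.

Suppose instead that the lists are empty. The same induction gives $G_k\supseteq K_1(8\epsilon_k)$. Lemmas 3(b) and 4 then give $G_{k+1}\subseteq K_1(8\epsilon_k)$.

Let $K_\bullet$ denote $K$ in the first case and $K_1$ in the second. A round $t$ of epoch $k$ has $t\le2\cdot16^k$, so
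$$G_k\subseteq K_\bullet(128\epsilon_k)\subseteq K_\bullet(256\Lambda/t).$$
This also holds for $k=0$, where both sets on the right equal $\mathcal F$. The number of requests is thus at most
$$W=\sum_{t\le m}\mathbf 1\{x_t\in DIS(K_\bullet(256\Lambda/t))\}.$$
The summands are independent, so $\mathbb E\exp(W)\le\exp(2\mathbb EW)$. Markov's inequality gives $W\le2\mathbb EW+\ln(2/\delta)$ with probability at least $1-\delta/2$.

The output lies in $K_1(r)$ for $r=256\Lambda/m$. By (2) and Lemma 1, its excess risk is at most $\sqrt{r(4R^*+r)}$. ∎

## 7 From the Contender Coefficient to Adaptive Learning

With empty lists, the two strategies use no information about $P$, and their performance is governed by $K_1$. It remains to bound $K_1$ in terms of $K$. For $0<a\le1$, define
$$c=c_a=\frac{2-a+\sqrt{4+a^2}}2,\qquad \alpha_a=1+\frac a{1+c_a}.$$
Then
$$c^2+ac=2c+a,\qquad \tfrac{1+\sqrt5}2\le c<2.\tag{3}$$
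For $a=1$, the number $c$ is the golden ratio and $\alpha_1=\alpha=(5-\sqrt5)/2$.

**Theorem 9.** *Let $s>0$ and $Q\ge1$. Suppose that $\Delta K(r)\le Qs(r/s)^a$ for all $r\ge s$. Then*
$$K_1(s)\subseteq K\big(100\,Q^{1/(1+c)}s\big)\qquad\text{and}\qquad\Delta K_1(s)\le100\,Q^{\alpha_a}s.$$

The proof starts from a pairwise contender that is far from being a contender, and produces another that is worse according to a potential function. Since the potential is bounded, this process can never start.

**Proof.** Write $D_r=DIS(K(r))$. Outside $D_r$, all members of $K(r)$ agree with $f^*$. Call $(\sigma,r,p)$ a *configuration* if $s\le\sigma\le r<1$, $p>0$, and some $f\in K_1(\sigma)$ satisfies one of the following:

- **(I)** $f\notin K(r)$ and $p=r$.
- **(II)** $p$ is the mass of $T=\{x\notin D_r:f(x)\ne f^*(x)\}$.

Put $\mu=r/\sigma$ and $\nu=p/(Q\sigma)$. The *potential* of the configuration is $\Psi=\mu^c\nu$, which is at most $s^{-1-c}$. We show that a configuration with $\Psi\ge10^5$ yields one with potential at least $2\Psi$.

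Given such a configuration, set
$$r'=\sigma\Big(\frac{\mu^2\nu}{324}\Big)^{1/a},\qquad\gamma=\frac{\sqrt{rp}}3,\qquad v_0=\frac{2\sigma}\gamma\mathbf 1_{D_{r'}}.$$
Since $\mu^2\nu\ge\Psi\ge10^5$, we have $r'\ge5\sigma$. As $a\le1$ and $\sigma\ge s$, the assumption gives
$$\Delta K(r')\le Q\sigma(r'/\sigma)^a=\mu^2p/324.$$
Hence $\mathbb Ev_0^2\le r/9$.

*Step 1: a better hypothesis.* We claim that some $f'\in\mathcal F$ satisfies
$$R(f)-R(f')\ge\gamma+\frac{2\sigma}\gamma\Pr\{f'(X)\ne f(X),\ X\in D_{r'}\}.\tag{4}$$

In case (I), $\gamma=r/3$. If no $f'$ satisfied (4), then $f$ would be within $r/3$ of minimizing the risk penalized by $v_0$ with center $f$. Lemma 2(a) would give $f\in K(r/9+2r/3)\subseteq K(r)$, which is false.

In case (II), use the penalty $v=v_0+(\gamma/p)\mathbf 1_T$ with center $f$. Both summands have $L_2$ norm at most $\sqrt r/3$, so $\mathbb Ev^2\le4r/9$. Choose $f'$ whose penalized risk is within $r/4$ of the infimum and is at most that of $f$, namely $R(f)$. By Lemma 2(a), $f'\in K(r)$. Thus $f'=f^*\ne f$ on $T$, so the second summand contributes $\gamma$ to the penalty of $f'$. This gives (4).

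*Step 2: much of the difference lies outside $D_{r'}$.* Let $q=\rho(f,f')$. By (2), the left side of (4) is at most $\sqrt{\sigma q}$. Comparing this with each term on the right gives
$$q\ge\frac{\gamma^2}\sigma=\frac{\mu p}9,\qquad \Pr\{f'(X)\ne f(X),\ X\in D_{r'}\}\le\frac{\gamma\sqrt{\sigma q}}{2\sigma}\le\frac q2.$$

*Step 3: a nearby pairwise contender.* There is $f''\in K_1(5\sigma)$ with $R(f')-R(f'')\ge\sqrt{5\sigma\rho(f',f'')}$. Indeed, take $f''=f'$ if $f'\in K_1(5\sigma)$, and use Lemma 3(b) otherwise. Since $R(f)\ge R(f')$ and $f\in K_1(\sigma)$,
$$5\sigma\rho(f',f'')\le(R(f)-R(f''))^2\le\sigma\big(q+\rho(f',f'')\big).$$
Thus $\rho(f',f'')\le q/4$. By Step 2, $f$ and $f''$ differ on mass at least $q/4$ outside $D_{r'}$. So, outside $D_{r'}$, one of them differs from $f^*$ on mass
$$p'\ge q/8\ge\mu p/72.$$

Both hypotheses lie in $K_1(5\sigma)$. Also $r'<1$, since otherwise $K(r')=\mathcal F$ and $p'=0$. Hence $(5\sigma,r',p')$ is a configuration of type (II). By (3), its potential is at least
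$$5^{-c}\Big(\frac{\mu^2\nu}{324}\Big)^{c/a}\frac{\mu\nu}{360}=\frac\Psi{360}\Big(\frac{\Psi}{324\cdot5^a}\Big)^{c/a}\ge\frac\Psi{360}\Big(\frac{10^5}{1620}\Big)^{1.618}\ge2\Psi.$$

Potentials are bounded, so every configuration has $\Psi<10^5$. Now let $r=100\,Q^{1/(1+c)}s$. If some $f$ lay in $K_1(s)\setminus K(r)$, then $r<1$, and $(s,r,r)$ would be a configuration of type (I) with potential $100^{1+c}>10^5$. This proves the inclusion. The assumed bound on $\Delta K(r)$ gives the second claim. ∎

We can now state the main equivalence.

**Theorem 10.** *Fix $P$, $m$ and $Q\ge1$. Suppose that one of the following holds, for learners with confidence parameter at most $1/8$:*

1. *For every $t\le m$, some PCS learner with $t$ examples has expected rejection mass at most $Q/t$ under $P$.*
2. *$\vartheta(1/(48m))\le Q$.*
3. *Some pointwise-competitive active learner requests at most $Q$ of $m$ labels in expectation under $P$.*

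*Then $\vartheta(1/(48m))\le192Q$, and each of the following bounds holds with probability at least $1-\delta$.*

*(a) With suitable lists, CESS rejects mass $O(Q\Lambda/m)$ and Active-CESS requests $O(Q\Lambda\ln(2m))$ labels.*

*(b) With empty lists, CESS rejects mass $O(Q^\alpha\Lambda/m)$ and Active-CESS requests $O(Q^\alpha\Lambda\ln(2m))$ labels.*

*The implied constants are absolute.*

**Proof.** Under condition 1, Theorem 7 gives $\Delta K(1/(48t))\le2Q/t$ for all $t\le m$. Condition 3 gives the same bound, because the terms of the sum in Theorem 7 are non-increasing.

For $1/(48m)\le r\le1/48$, take $t=\lfloor1/(48r)\rfloor\ge1/(96r)$ to obtain $\Delta K(r)\le192Qr$. For larger $r$ this inequality is trivial. So $\vartheta(1/(48m))\le192Q$ in all three cases.

Theorems 6 and 8 now give (a). Theorem 9 with $a=1$ gives $\Delta K_1(s)\le100(192Q)^\alpha s$ for every $s\ge1/(48m)$, and the same two theorems give (b). ∎

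**Corollary 11.** *For each fixed $P$, the following are equivalent, for learners with confidence parameter at most $1/8$:*

1. *Some PCS learner has expected rejection mass $\operatorname{polylog}(m)/m$.*
2. *$\vartheta(r)\le\operatorname{polylog}(1/r)$.*
3. *Some pointwise-competitive active learner requests $\operatorname{polylog}(m)$ labels in expectation.*
4. *With empty lists, CESS achieves statement 1 and Active-CESS achieves statement 3.*
5. *$\theta_{f^*}(r)\le\operatorname{polylog}(1/r)$, and the Bernstein condition $\mathcal V(r)\subseteq B(f^*,r\operatorname{polylog}(1/r))$ holds.*

**Proof.** Statements 1–4 are equivalent by Theorem 10 with $\delta=1/(8m)$. Statement 2 implies statement 5 because $B(f^*,r)\subseteq\mathcal V(r)\subseteq K(2r)$, and because $\rho(f,f^*)\le\Delta\mathcal V(r)$ for $f\in\mathcal V(r)$.

Now assume statement 5. Let $\omega\ge1$ be non-increasing and polylogarithmic in $1/r$, with $\mathcal V(r)\subseteq B(f^*,r\omega(r))$. If $f\in K(r)$ has excess risk $e>r$, then (2) gives $e^2\le r\rho(f,f^*)\le re\,\omega(r)$. Hence
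$$K(r)\subseteq\mathcal V(r\omega(r))\subseteq B(f^*,r\omega(r)^2).$$
So $\Delta K(r)\le\theta_{f^*}(r)\,\omega(r)^2\,r$, which is statement 2. ∎

**Remark.** The equivalence of [7] is recovered as follows, with our strategies supplying the upper bounds. Lemma 1 gives $\Delta K_1(r)\le(4R^*+r)\,\theta_{f^*}(4R^*+r)$. If $\theta_{f^*}$ is polylogarithmic, Theorems 6 and 8 therefore give the rates $\tilde O(R^*+1/m)$ and $\tilde O(R^*m+1)$. For the converse, apply Corollary 11 to the noiseless labels $Y=f^*(X)$.

When the coefficient $\theta$ of the whole class is small, the lists are unnecessary at every rate.

**Proposition 12.** *For $0<s<1$,*
$$K_1(s)\subseteq K\big(2s+2s\,\theta(s)\lceil\log_2(1/s)\rceil\big).$$

**Proof.** Fix $f\in K_1(s)$. Let $v(x)$ be the largest value of $\sqrt{2s/r}$ over those $r\in\{1,\frac12,\frac14,\dots\}$ with $r>s$ and $x\in DIS(B(f,r))$, or zero if there are none. Then $\mathbb Ev^2\le2s\,\theta(s)\lceil\log_2(1/s)\rceil$.

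Consider the risk penalized by $v$ with center $f$, and let $q=\rho(f,f')$. If $q>s$, the scale $r\in[q,2q)$ shows that $f'$ pays a penalty of at least $\sqrt{sq}\ge R(f)-R(f')$. If $q\le s$, then $R(f)-R(f')\le s$. So $f$ minimizes the penalized risk to within $s$, and Lemma 2(a) applies. ∎

Together with Theorems 6 and 7, this gives the following. If $\theta$ is polylogarithmic, then on every label distribution, CESS with an empty list and $\tilde O(dm)$ examples rejects, with high probability, at most twice the expected mass that any PCS learner rejects with $m$ examples.

## 8 The Exponent Is Optimal

Let $\mathcal X=\{0,1,2,\dots\}$ and $\mathcal F=\{f_i:i\ge1\}$, where $f_i$ is positive at $i$ only. This class has VC dimension one. We arrange points in levels. Each level is easily eliminated by a mixture over the next, but the learner cannot find out which mixture to use.

**Theorem 13.** *Fix $0<a\le1$ and $\delta\le1/8$. Let $Q$ be sufficiently large in terms of $a$, let $L=\lceil\log_2Q\rceil$, and let $m\ge Q^{\alpha_a}$. For every PCS learner with $m$ examples, there is a distribution satisfying*
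$$\Delta K(r)\le L^2Q\,m^{a-1}r^a\qquad\text{for all }r>0\tag{5}$$
*under which the learner rejects mass at least $Q^{\alpha_a}/(L^4m)$ with probability at least $1/2$.*

*For every pointwise-competitive active learner, there is a distribution satisfying (5) under which it requests at least $Q^{\alpha_a}/(2L^4)$ of $m$ labels in expectation.*

**Proof.** *The marginal.* Put
$$s=\frac1{mL^4},\qquad k_0=Q^{1/(1+c)},\qquad k_{j+1}=k_j^{1/(a+c)},\qquad p_j=Q/k_j^c.$$
By (3),
$$p_0=k_0,\qquad p_{j+1}=k_jp_j,\qquad k_jp_{j+1}=Qk_{j+1}^a.$$
Let $N$ be the first index with $k_N\le L$. Since $a+c>2$, we have $1\le N=O(\log L)$.

Choose disjoint sets of positive integers as follows.

- Level $0$ has $\lceil Qk_0^a/p_0\rceil\ge2$ points, each of mass $sp_0$.
- Level $j$, for $1\le j\le N$, has $\lceil k_{j-1}\rceil$ points, each of mass $sp_j$.
- One *top* point has mass $4sp_N\le4Qs$.

Each level $j$ has total mass between $Qsk_j^a$ and $2Qsk_j^a$. Since $Qk_0^a=Q^{\alpha_a}\le m$, the mass assigned so far is at most $(2N+6)/L^4\le1$. Put the remaining mass on the point $0$.

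*The labels.* If $i$ is the top point or lies in one of the levels $1,\dots,N$, and has mass $sp$, set
$$\mathbb E[Y\mid X=i]=\xi_i/\sqrt p.$$
All other labels are fair coins. Define the *gain* of $f_i$ as the risk of the constant $-1$ minus $R(f_i)$. It equals $s\sqrt p\,\xi_i$ at the points just described, and zero elsewhere.

Let $H+L$ have the binomial distribution with parameters $2L$ and $1/2$. We use two priors.

- Under the *null* prior, $\xi_{\rm top}=0$. The other $\xi_i$ are independent copies of $1-H^2$ conditioned on $H$ being odd.
- Under the *alternative* prior, $\xi_{\rm top}=1$. The other $\xi_i$ are independent copies of $1-H^2$ conditioned on $H$ being even.

The label distributions are well defined, because $|\xi_i|\le L^2\le k_0=\sqrt{p_1}$.

A finite difference of order $2L$ annihilates polynomials of lower degree. Thus $\mathbb E[(-1)^H(1-H^2)^l]=0$ for $0\le l<L$, so the two conditional laws have the same moments of order below $L$. Under the null prior, every $\xi_i$ is at most $0$. Under the alternative prior, every $\xi_i$ is at most $1$, and at a level point it equals $1$ with probability $2\binom{2L}L4^{-L}\ge1/\sqrt L$.

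*The priors cannot be distinguished.* Condition on the $m$ unlabeled examples, whose law is the same under both priors. The label vectors at different points are then independent.

Consider a point in one of the levels $1,\dots,N$ that has mass $sp$ and occurs $n$ times. Its labels have density $\mathbb E_\xi\prod_{h=1}^n(1+y_h\xi/\sqrt p)$ with respect to the uniform distribution on $\{\pm1\}^n$. Expand the product in the orthonormal monomials, and bound the $L_1$ norm by the $L_2$ norm. The squared total variation distance between the two priors' label laws at this point is at most
$$\sum_{l\ge L}\binom nl\Big(\frac{L^4}p\Big)^l.$$
Since $\mathbb E\binom nl\le(msp)^l/l!$, this has expectation at most $\sum_{l\ge L}1/l!\le2/L!$. At the top point, the same calculation gives at most $\sum_{l\ge1}(ms)^l/l!\le2/L^4$.

Levels $1,\dots,N$ contain at most $2Nk_0\le2^L$ points. So the two laws of the fully labeled sample have total variation distance at most
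$$2^L\sqrt{2/L!}+\sqrt2/L^2\le\tfrac18.\tag{6}$$

*Most alternatives satisfy (5).* Let $I_j$ be the set of level-$j$ points with $\xi_i=1$. Call a draw from the alternative prior *good* if $|I_j|\ge k_{j-1}/(2\sqrt L)$ for $1\le j\le N$. Since $k_{j-1}>L$, the Chernoff bound shows that a draw is good with probability at least $1-N\exp(-\sqrt L/8)\ge1/2$.

Fix a good draw and a point $i$ of level $j<N$. Let $u$ be the average of the hypotheses indexed by $I_{j+1}$. Since $k_j\ge4$ and $p_{j+1}\ge k_0^2$,
$$R(f_i)-R(u)\ge s\big(\sqrt{p_{j+1}}-\sqrt{p_j}\big)\ge\tfrac12s\sqrt{p_{j+1}}\ge\tfrac12sk_j.$$
Moreover,
$$\rho(f_i,u)=sp_j+\frac{sp_{j+1}}{|I_{j+1}|}\le3\sqrt L\,sp_j.$$
By (1),
$$A(u,f_i)\ge\frac{sk_j}{12\sqrt L}.\tag{7}$$

The top hypothesis has gain $2s\sqrt{p_N}$. Every other hypothesis has gain at most $s\sqrt{p_N}$ and lies within distance $5sp_N$ of it. The top hypothesis therefore has advantage at least $s/5$ over every other one. So $\Delta K(r)=0$ for $r<s/5$.

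Let $r\ge s/5$. A point $i$ lies in $DIS(K(r))$ only if $f_i\in K(r)$. By (7), and because $k_N\le L$, each level $j$ that meets $DIS(K(r))$ has $k_j\le5Lr/s$. Adding the masses of these levels and of the top point gives
$$\Delta K(r)\le\big(10L(N+1)+20\big)\,Qs(r/s)^a\le L^2Q\,m^{a-1}r^a.$$
This is (5).

*Conclusion.* Under every null distribution, all gains are at most zero, so all level-$0$ hypotheses are risk minimizers. No label is then competitive at a level-$0$ point.

Let $\mathcal E$ be the event that the learner's classifier predicts at some level-$0$ point. For an active learner, let it be the event that one of its $m$ classifiers does so. The probability of $\mathcal E$ is at most $1/8$ under the null prior. By (6), it is at most $1/4$ under the alternative prior. Some good draw therefore has $\Pr(\mathcal E)\le1/2$.

Outside $\mathcal E$, all of level $0$ is rejected, and its mass is at least $Qsk_0^a=Q^{\alpha_a}/(L^4m)$. This proves the first claim. An active learner then requests a label in each round with probability at least half this mass, which proves the second. ∎

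**Corollary 14.**

*(a) No learner satisfies Theorem 10(b) for all $P$ with an exponent smaller than $(5-\sqrt5)/2$, even if additional factors of $\operatorname{polylog}(m)$ are allowed.*

*(b) Let $0<a<1$ and $b=1-(1-a)\alpha_a$, so that $b<a$. Consider the distributions with $\Delta K(r)\le r^a$ for all $r>0$. Each of them admits a PCS learner with rejection mass $\tilde O(m^{-a})$. CESS with an empty list achieves $\tilde O(m^{-b})$ on all of them. For the class of this section, every PCS learner has worst-case expected rejection mass $\tilde\Omega(m^{-b})$ over them.*

**Proof.** (a) Apply Theorem 13 with $a=1$ and $m=\lceil Q^2\rceil$. The resulting distribution has $\vartheta\le L^2Q$ at every scale. By Theorem 10(a), it satisfies all three conditions of Theorem 10 with parameter $Q\operatorname{polylog}(Q)$. Let $Q\to\infty$.

(b) The upper bounds follow from Theorem 6, and from Theorem 9 with $s=8\Lambda/m$ and $Q=s^{a-1}$. For the lower bound, apply Theorem 13 with $Q=m^{1-a}/(\log_2m)^2$. For large $m$ we have $Q^{\alpha_a}\le m$, and (5) gives $\Delta K(r)\le r^a$. ∎

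## 9 Concluding Remarks

The contender set extends the disagreement ball to noisy problems. It equals that ball in the realizable case, and in general it governs both rejection mass and label requests on each distribution. For a fixed class, a learner can adapt to the fast rate at polylogarithmic cost. At every slower polynomial rate, adaptation can cost a polynomial factor, and Corollary 14 gives its exponent.

Some questions remain open. The sample sizes in our upper and lower bounds differ by a factor of order $\Lambda$. Theorem 7 perturbs the marginal, so a learner that is promised the exact marginal might do better, although Theorem 13 applies to such learners too. Our active lower bounds concern learners that query whenever they cannot certify the optimal label. More aggressive learners, such as those of [11, 17], pursue small excess risk alone and fall outside this model. Finally, we have not addressed the computational cost of CESS.

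## Appendix A

**Proof of Lemma 4.** We use symmetrization with a quadratic offset, in the style of [21]. Let $\mathcal Q$ be a uniformly bounded class of functions with at most $\Pi$ restrictions to any $2n$ examples, and let $\lambda=1/32$. Introduce a ghost sample $Z_i'$ and independent random signs $\sigma_i$. By Jensen's inequality and symmetry,
$$\mathbb E\sup_{q\in\mathcal Q}\exp\Big(n\lambda(\hat{\mathbb E}q-\mathbb Eq)-n\lambda^2(\hat{\mathbb E}q^2+\mathbb Eq^2)\Big)$$
$$\le\mathbb E\sup_{q\in\mathcal Q}\exp\sum_{i=1}^n\Big(\lambda\sigma_i\big(q(Z_i)-q(Z_i')\big)-\lambda^2\big(q(Z_i)^2+q(Z_i')^2\big)\Big)\le\Pi.$$
The last step bounds the supremum by a sum over restrictions and uses $\cosh(\lambda(z-z'))\le\exp(\lambda^2(z^2+z'^2))$. By Markov's inequality, with probability at least $1-\delta/(4m)$, every $q\in\mathcal Q$ satisfies
$$\hat{\mathbb E}q-\mathbb Eq\le\tfrac1{32}\big(\hat{\mathbb E}q^2+\mathbb Eq^2\big)+\eta,\qquad\eta=\frac{32\ln(4m\Pi/\delta)}n.\tag{8}$$

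Let $\psi$ range over the functions $\tau(\ell_f-\ell_u)$ with $f\in\mathcal F$, $u\in\mathcal F\cup U$ and $\tau\in\{0,1/n,\dots,1\}$. By Sauer's lemma, we may take $\Pi=(n+1)(2n+1)^{2d}(M+1)$.

Apply (8) to $q=2\psi-\frac34\psi^2$, for which $q^2\le8\psi^2$. Apply it also to $q=-2\psi+\frac32\psi^2$, for which $q^2\le16\psi^2$. After rearranging, with probability at least $1-\delta/(2m)$, all such $\psi$ satisfy
$$\tfrac12J(2\psi)-\eta\le\hat J(\psi)\le2J(\psi/2)+\eta.$$

Lowering $\tau$ by $h$, while keeping it nonnegative, lowers $J$ or $\hat J$ by at most $2h$. Rounding the empirical maximizer down to the grid gives $\hat A\le2A+\eta+2/n$. Rounding half of the true maximizer down to the grid gives $\hat A\ge\frac12A-\eta-2/n$. Finally, $n\eta+2=O(d\ln(2m)+\ln(1/\delta))$, which is at most $\Lambda$ when $C_0$ is large enough. ∎

## References

[1] P. Bartlett, S. Mendelson and P. Philips. Local complexities for empirical risk minimization. *COLT*, 2004.

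[2] C. Cortes, G. DeSalvo, C. Gentile, M. Mohri and N. Zhang. Active learning with disagreement graphs. *ICML*, 2019.

[3] S. Dasgupta, D. Hsu and C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.

[4] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics* 19, 1991.

[5] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR* 11, 2010.

[6] R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. *JMLR* 13, 2012.

[7] R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *JMLR* 20(33), 2019. arXiv:1703.06536.

[8] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

[9] S. Hanneke. Rates of convergence in active learning. *Annals of Statistics* 39, 2011.

[10] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR* 17, 2016.

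[11] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69, 1995.

[13] B. Huang, S. Salgia and Q. Zhao. Disagreement-based active learning in online settings. arXiv:1904.09056.

[14] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford and R. Schapire. Efficient and parsimonious agnostic active learning. *NIPS*, 2015.

[15] Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653.

[16] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30, 2002.

[17] J. Katz-Samuels, J. Zhang, L. Jain and K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.

[18] I. Kim and A. Ramdas. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

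[19] V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR* 11, 2010.

[20] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.

[21] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[22] Y. Wiener and R. El-Yaniv. Agnostic pointwise-competitive selective classification. *JAIR* 52, 2015.

[23] Y. Wiener, S. Hanneke and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *JMLR* 16, 2015.
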